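# Approximate Inference in Bayesian Networks: A Direct Hardness Proof for Non-extreme Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kwisthout showed that absolute approximation of a marginal probability in a Bayesian network stays NP-hard when that probability is kept away from 0 and 1, even at indegree two. We give a simpler proof. It uses a single two-layer network, built from a graph, and a single exact identity for its marginal. The proof also gives more: hardness holds in every subinterval of $(0,1)$, on networks whose directed paths have length one. Separately, we explain why the de-randomization claims in the same paper are equivalent to de-randomizing promise-BPP. We prove those claims only conditionally.

*Keywords:* Bayesian Networks, Approximate Inference, NP-hardness, Parameterized Complexity, De-randomization.

## 1. Introduction

Most questions put to a Bayesian network come down to the probability of a joint value assignment. This probability is NP-hard to compute [2] and to approximate with small relative error [3]. The standard proofs separate probability zero from an exponentially small probability, so one might hope that inference is easier for events that are neither very rare nor almost certain. The main new theorem of Kwisthout [8, Theorem 4.3] rules this out. It states that if absolute approximation can be decided in polynomial time whenever

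$$2^{1-n}<\Pr(\mathbf h)<1-2^{1-n},$$

then $\mathsf P=\mathsf{NP}$. Here $n$ counts the root variables, and indegree two suffices.

In this paper we prove that theorem directly. We ask for the probability that a random labelling of a graph is either entirely blank or a proper 3-colouring. The blank labelling places the marginal wherever we want it, and the colourings make it hard to determine. The only outside fact used is the NP-completeness of 3-colourability.

Section 2 fixes notation. Section 3.1 discusses earlier arguments, and Section 3.2 contains the proof. Section 3.3, which is independent of it, treats the de-randomization claims of [8]. Section 4 concludes.

## 2. Preliminaries

### 2.1. Bayesian networks

A Bayesian network $\mathcal B$ is a directed acyclic graph on finite-valued random variables, with a conditional probability table (CPT) for each variable given its parents. The joint distribution is the product of these tables. In particular, the *roots*, which are the variables without parents, are independent. All numbers are rational and written in binary.

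We write $d$ for the maximum indegree, $l$ for the length of a longest directed path, and $c$ for the maximum number of directed paths between two nodes.

### 2.2. Approximation

We study the following approximate decision problem.

**AA-MProb**
**Input:** A network $\mathcal B$, an assignment $\mathbf h$ to a set of variables $\mathbf H$, a threshold $r\in[0,1]$, and an error bound $\epsilon\in(0,1]$.
**Output:** *Yes* if $\Pr(\mathbf h)\ge r+\epsilon$, *no* if $\Pr(\mathbf h)\le r-\epsilon$, and either answer otherwise.

Our reductions satisfy these inequalities strictly, so the treatment of the endpoints does not matter. The problem AA-CProb also takes evidence $\mathbf e$ with $\Pr(\mathbf e)>0$, and has $\Pr(\mathbf h\mid\mathbf e)$ in place of $\Pr(\mathbf h)$.

### 2.3. Complexity theory

We reduce from the following NP-complete problem [5].

**3-Colourability**
**Input:** A connected graph $G$ on vertices $1,\dots,n$, with $n\ge3$.
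**Question:** Can the vertices be given colours from $\{1,2,3\}$ so that adjacent vertices differ?

Connectivity is no restriction. Joining components by bridges preserves 3-colourability, because colours can be permuted within each component.

A problem with parameter $k$ is in $\mathsf{FPT}$ if it is decidable in time $f(k)|x|^{O(1)}$, and in $\mathsf{XP}$ if it is decidable in time $O(|x|^{f(k)})$. It is in $\mathsf{FERT}$ [8] if a polynomial-time randomized algorithm answers correctly with probability at least $1/2+\min(f(k),|x|^{-C})$, for a positive function $f$ and a constant $C$. As in [8], a rational parameter $p$ is read as an integer through a monotone map. We use $\lceil1/p\rceil$.

The classes $\mathsf{prP}$ and $\mathsf{prBPP}$ are the versions of $\mathsf P$ and $\mathsf{BPP}$ for promise problems.

## 3. Results

### 3.1. Known arguments

The proof in [8] has three stages. It first compiles a Boolean formula into a network, operator by operator, in the tradition of Cooper [2]. It then attaches a noisy output node to move the marginal away from zero. Finally, it chooses an offset and a noise gap, at two exponentially small scales, so that one satisfying assignment carries the marginal across the threshold. The textbook replacement of $\phi$ by $\phi\vee x_0$, used for example in [4, Proposition 7], also shifts the marginal. It still needs the formula network, and it shifts only to $1/2$.

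We use the standard layout for constraint problems, with a root for each variable and a child testing each constraint. A close instance is the clique reduction of Bodlaender, Donselaar and Kwisthout [1, Theorem 6], which has uniform roots and tests whether a probability is positive. Adding a value so that a constraint system acquires a trivial solution is folklore, and the telescoping product below is familiar from reservoir sampling. Our contribution is to combine these devices so that neither a formula network nor a shifting node is needed.

### 3.2. Intractability

Let $G$ be an instance of 3-Colourability and let $a\in(0,1)$ be rational. Define $t>0$ by $t/(t+n)=a$. The network $\mathcal B_G$ has two layers.

- For each vertex $i$ there is a root $X_i$. With probability $1/(t+i)$ it takes a uniformly random colour from $\{1,2,3\}$. Otherwise it is *blank*.
- For each edge $ij$ there is a binary child $T_{ij}$ of $X_i$ and $X_j$. It is true exactly when its parents are both blank or carry two different colours.

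The query $\mathbf h$ says that every $T_{ij}$ is true.

**Theorem 3.1.** *For every rational $a\in(0,1)$, AA-MProb is NP-hard on instances with $d=2$, $l=c=1$ and*

$$a\le\Pr(\mathbf h)<a+1/n!,$$

*where $n\ge3$ is the number of roots. In particular, if the instances with $2^{1-n}<\Pr(\mathbf h)<1-2^{1-n}$ can be decided in polynomial time, then $\mathsf P=\mathsf{NP}$.*

*Proof.* If some roots are blank and others are coloured, then by connectivity an edge joins the two kinds, and its test fails. So $\mathbf h$ holds exactly when the roots are all blank or form a proper colouring. Each colouring has probability $\gamma=\prod_{i=1}^n\frac1{3(t+i)}$. If $G$ has $N$ proper colourings, then

$$\Pr(\mathbf h)=\prod_{i=1}^n\frac{t+i-1}{t+i}+N\gamma=a+N\gamma. \tag{1}$$

Since $N\le3^n$, we have $0\le N\gamma<1/n!$.

Put $r=a+\gamma/2$ and $\epsilon=\gamma/4$. By (1), $\Pr(\mathbf h)<r-\epsilon$ if $N=0$, and $\Pr(\mathbf h)>r+\epsilon$ if $N\ge1$. Each CPT has a constant number of entries, and $\gamma$ is a product of $n$ explicit rationals. The reduction therefore takes time polynomial in $n$ and the bit length of $a$.

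For the last assertion take $a=1/2$. Then $\Pr(\mathbf h)\in[1/2,2/3)$, which lies inside $(2^{1-n},1-2^{1-n})$ for $n\ge3$. ∎

**Example 1.** Let $G$ be a triangle and $a=1/2$, so that $t=3$. All roots are blank with probability $\frac34\cdot\frac45\cdot\frac56=\frac12$. Each of the six proper colourings has probability $\frac1{12\cdot15\cdot18}$, so $\Pr(\mathbf h)=\frac12+\frac1{540}$. For the complete graph on four vertices, $\Pr(\mathbf h)$ is exactly $\frac12$.

The theorem gives [8, Corollary 18] with two further parameters bounded.

**Corollary 3.2.** *$\{d,l,c,\Pr(\mathbf h)\}$-AA-MProb is not in $\mathsf{FERT}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* For $a=1/2$, all four parameters are bounded on the instances above. This holds for any monotone encoding of $\Pr(\mathbf h)$, because $1/2\le\Pr(\mathbf h)<2/3$. A $\mathsf{FERT}$ algorithm would therefore decide 3-Colourability with inverse-polynomial advantage over guessing. A majority vote over polynomially many runs makes this a $\mathsf{BPP}$ algorithm. ∎

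**Remark.** The instances built in [8] have three features that are not part of the theorem's statement. If wanted, all three can be obtained together, keeping $d=2$ and the same number of roots. The last two give up the bounds on $l$ and $c$.

1. *A prescribed threshold $r\in(2^{1-n},1)$.* Write $\gamma(a)$ for $\gamma$. It decreases in $a$ and is less than $1/n!\le2^{1-n}$. Take $\epsilon=\gamma(r)/4$ and $a=r-2\epsilon>0$. By (1), the marginal equals $r-2\epsilon$ if $N=0$. Otherwise it is at least $a+\gamma(r)=r+2\epsilon$. In both cases it is within $1/n!$ of $r$.
2. *One hypothesis variable.* Combine the $T_{ij}$ by a chain of two-input AND nodes, and query the last one.
3. *Binary variables.* Encode $X_i$ by two bits, the second a child of the first, with the same distribution on four outcomes. Compute each $T_{ij}$ from its four input bits by a fixed circuit of fan-in two.

### 3.3. De-randomization

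Results 19 and 20 of [8] assert that $\{d,\epsilon\}$-AA-MProb and $\{\Pr(\mathbf e),d,\epsilon\}$-AA-CProb are in $\mathsf{XP}$. The argument given there assumes that forward sampling needs only $(d+1)$-wise independent random choices. This assumption fails.

**Example 2.** Take four uniform binary roots and compute their parity by a chain of two-input XOR nodes. Then $d=2$, and the last node equals 1 with probability $1/2$. The uniform distribution on even-parity strings of length four is 3-wise independent. Yet if the roots are drawn from it, the last node never equals 1. With $k+1$ roots, the same example defeats $k$-wise independence.

We do not prove the two assertions unconditionally. The next proposition identifies exactly what they require. It is a variant of a theorem of Donselaar [4, Theorem 3], who related fixed-parameter approximation of marginals to the de-randomization of $\mathsf{BPP}$. We include a proof to cover $\mathsf{XP}$, bounded indegree and evidence.

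**Proposition 3.3.** *The following are equivalent:*

1. *$\{\Pr(\mathbf e),d,\epsilon\}$-AA-CProb is in $\mathsf{XP}$;*
2. *$\{d,\epsilon\}$-AA-MProb is in $\mathsf{XP}$;*
3. *$\mathsf{prP}=\mathsf{prBPP}$.*

*If they hold, both problems are in $\mathsf{FPT}$, even without the parameter $d$.*

*Proof.* (1 ⇒ 2) Take empty evidence.

(2 ⇒ 3) On a given input, a $\mathsf{prBPP}$ machine can be converted in polynomial time to a circuit of fan-in at most two on its random bits. Regard this circuit as a network with uniform roots and deterministic gates. On promised inputs, its output is true with probability at least $2/3$ or at most $1/3$. This is an AA-MProb instance with $d\le2$, $r=1/2$ and $\epsilon=1/7$. On such instances an $\mathsf{XP}$ algorithm takes polynomial time.

(3 ⇒ 1) Consider AA-MProb with error $1/k$, where $k$ is given in unary. Forward sampling [6] with $O(\log(k|x|))$ fair bits per variable reproduces the joint distribution to within total variation distance $1/(2k)$. By Hoeffding's inequality, $O(k^2)$ samples decide the problem with bounded error. By assumption it therefore has a deterministic polynomial-time algorithm, which we clock so that it answers on every input.

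For an assignment $\mathbf g$, run this algorithm at thresholds $0,1/k,\dots,1$. Let $j/k$ be the largest threshold answered *yes*, with $j=0$ if there is none. Then $(j-1)/k<\Pr(\mathbf g)<(j+2)/k$. So every marginal can be estimated with error less than $2/k$.

Given an AA-CProb instance, compute such estimates $u$ of $\Pr(\mathbf h,\mathbf e)$ and $v$ of $\Pr(\mathbf e)$ for $k=1,2,4,\dots$. Stop when $v\ge6/(\epsilon k)$. This happens at the latest when $k\ge8/(\epsilon\Pr(\mathbf e))$, and on stopping we have $\epsilon\Pr(\mathbf e)>4/k$. Now $u-rv$ differs by less than $4/k$ from

$$\Pr(\mathbf e)\,\bigl(\Pr(\mathbf h\mid\mathbf e)-r\bigr).$$

Whenever the answer is prescribed, this quantity has absolute value at least $\epsilon\Pr(\mathbf e)$. The sign of $u-rv$ therefore gives the answer. The running time is polynomial in $|x|$, $1/\epsilon$ and $1/\Pr(\mathbf e)$, which also proves the final assertion. ∎

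To our knowledge, statement 3 is open. It is known to imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ [7].

## 4. Conclusion

Kwisthout's hardness theorem follows from the identity $\Pr(\mathbf h)=a+N\gamma$ in a two-layer network. The same identity shows that bounding path length and connectivity, in addition to the indegree and the marginal, does not make absolute approximation tractable. As in the original proof, the error bound is exponentially small. For a fixed error bound, sampling is efficient. Removing its randomness on all networks of indegree two is equivalent to proving $\mathsf{prP}=\mathsf{prBPP}$.
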